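\documentclass{article}
\usepackage{times,natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Direct Analysis of Distributed Stochastic\\ Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{YZJL13} proved that, when different machines hold orthogonal data, the error of the practical distributed stochastic dual coordinate ascent (DisDCA) algorithm decays exponentially in the number of local updates. Their proof, like the standard proof for one machine, compares the algorithm with a trial update and relies on the strong convexity of the conjugate loss. We give a simpler proof that needs neither. One identity, used before and after a step, gives the dual increase exactly, and Taylor's inequality turns that increase into the rate. The same two facts improve the constant in the bound on the duality gap. We also extend the proof beyond the quadratic regularizer treated in the original analysis, and show by an example that the extension asserted there, to every strongly convex regularizer, is false.
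\end{abstract}

\section{Introduction}
When a training set is spread over many machines, a round of communication typically costs far more than a local update. DisDCA~\citep{Yang13} therefore lets each of $K$ machines make $m$ dual updates between two rounds. In its practical variant, a machine applies each update at once to its own copy of the model.

The main theorem of \citet{YZJL13} says that, for orthogonal data, every one of these inner steps shrinks the expected dual error by a fixed factor. Later works obtained linear rates without orthogonality, in which the benefit of a large $m$ levels off~\citep{Jaggi14,Ma15}. They also noted that orthogonal data split the problem into $K$ serial ones. That reduction leaves the work to the one-step lemma of \citet{SZ13} for serial stochastic dual coordinate ascent (SDCA). The proof of this lemma has kept its form in later treatments~\citep{Dunner16}, including the recent compact exposition of \citet{FL26}.

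This paper replaces that argument. Instead of bounding the progress of an inner step through a second, suboptimal step, we compute it, for all machines at once. The proof consists of a completed square and two lemmas of a few lines each, and it uses no earlier convergence result.

\section{DisDCA: the exact updates versus the trial updates}\label{sec:2}
We first fix the notation. The examples $x_1,\ldots,x_n\in\R^d$ are divided among $K$ machines, $n/K$ to each. We call the data \emph{orthogonal} if $x_i\cdot x_l=0$ whenever $i$ and $l$ are on different machines. Each loss $\phi_i:\R\to\R$ is convex and $L$-smooth, i.e., $\phi_i'$ is $L$-Lipschitz. The regularizer $g$ is closed and $\lambda$-strongly convex, $c=L/\lambda>0$ is the condition number, and all norms are Euclidean. With stars on functions denoting convex conjugates, the primal and dual objectives are
\begin{align*}
P(w)&=\frac1n\sum_{i=1}^n\phi_i(x_i\cdot w)+g(w),\\
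D(\alpha)&=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-g^*\Big(\frac1n\sum_{i=1}^n\alpha_ix_i\Big).
\end{align*}
By Fenchel duality, $P$ has a minimizer $w^*$, $D$ has a maximizer $\alpha^*$, and $P(w^*)=D(\alpha^*)$. Our estimates use only one property of $\phi_i^*$, the Fenchel--Young inequality \citep[Theorem~23.5]{Rock70}:
\begin{align}\label{eqn:fy}
\phi_i(z)+\phi_i^*(a)\geq az,\quad\text{with equality if and only if } z\in\partial\phi_i^*(a).
\end{align}

As in the algorithm and the proof of \citet{YZJL13}, we take $g(w)=\frac\lambda2\|w\|^2$. Other regularizers are the subject of Section~\ref{sec:4}. The model attached to $\alpha$ is then
\[
w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i,
\]
and the last term of $D(\alpha)$ is $-\frac\lambda2\|w(\alpha)\|^2$. Machine $k$ keeps a local model $u_k$. On drawing example $i$, it computes
\begin{align}
&\Delta\alpha_i\in\argmax_{\delta\in\R}\Big\{-\phi_i^*(-\alpha_i-\delta)-\delta\,x_i\cdot u_k-\frac{\delta^2\|x_i\|^2}{2\lambda n}\Big\},\label{eqn:step}\\
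&\alpha_i^+=\alpha_i+\Delta\alpha_i,\qquad u_k^+=u_k+\frac{\Delta\alpha_i}{\lambda n}x_i.\label{eqn:u}
\end{align}
The maximum is attained because the conjugate of a finite function is closed and grows faster than linearly. Algorithm~\ref{alg:1} is the resulting practical DisDCA with $scale=1$. Examples are drawn with replacement, which is also what the expectation in the original proof requires.

\begin{algorithm}[t]
\caption{\bfseries Practical DisDCA for orthogonal data}\label{alg:1}
\begin{algorithmic}
\STATE Set $\alpha=\alpha^0=0$ and $w^0=w(0)$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Every machine $k$ sets $u_k=w^{t-1}$
\FOR{$j=1$ {\bfseries to} $m$}
\STATE Every machine draws one of its examples uniformly, independently of the past, and applies (\ref{eqn:step}) and (\ref{eqn:u})
\ENDFOR
\STATE Set $\alpha^t=\alpha$ and communicate to form $w^t=w(\alpha^t)$
\ENDFOR
\end{algorithmic}
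\end{algorithm}

Let $\epsilon_0=D(\alpha^*)-D(\alpha^0)$. We assume that it is finite, since the bounds below are trivial otherwise. The updates then keep $D$ finite. The result to be reproved is the following.

\begin{thm}[{\citealp[Theorem~2]{YZJL13}}]\label{thm:1}
If the data are orthogonal and $\|x_i\|\leq1$ for all $i$, then Algorithm~\ref{alg:1} satisfies
\begin{align}
\E[D(\alpha^*)-D(\alpha^T)]&\leq\Big(1-\frac K{c+n}\Big)^{mT}\epsilon_0,\label{eqn:rate}\\
\E[P(w^T)-D(\alpha^T)]&\leq\frac{c+n}K\Big(1-\frac K{c+n}\Big)^{mT}\epsilon_0.\label{eqn:gap}
\end{align}
\end{thm}

\noindent{\bf Remark:} The known proof introduces a target $\omega_i=-\phi_i'(x_i\cdot w)$ and replaces $\Delta\alpha_i$ by the trial update $s(\omega_i-\alpha_i)$. To estimate the trial value it needs the theorem that $\phi_i^*$ is $1/L$-strongly convex. It then regroups the terms and tunes $s$ so that a leftover multiple of $(\omega_i-\alpha_i)^2$ can be dropped. For several machines, it first splits the dual objective into $K$ parts. None of these steps occurs below.

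\section{Direct Analysis of DisDCA for Orthogonal Data}\label{sec:3}
Working with the exact update gives a slightly stronger statement.

\begin{thm}\label{thm:2}
Under the hypotheses of Theorem~\ref{thm:1}, the bounds (\ref{eqn:rate}) and (\ref{eqn:gap}) hold, and moreover
\begin{align}\label{eqn:gap2}
\E[P(w^T)-D(\alpha^T)]\leq\frac{c+K}K\Big(1-\frac K{c+n}\Big)^{mT}\epsilon_0.
\end{align}
\end{thm}

\noindent{\bf Remark:} The leading factor in (\ref{eqn:gap2}) has $K$ in place of $n$. Bounds on the duality gap by a multiple of the dual error are well known (see \citealp{Dunner16}). This one comes from a second use of the lemma that gives the rate.

The idea of the proof is as follows. A dual variable $\alpha_i$ describes a line lying below the loss $\phi_i$, and the duality gap is the average slack between the losses and their lines. An exact update makes the line touch the loss at the \emph{new} prediction. The dual objective therefore gains the slack that the old line had there, plus a term for the distance that the model moved. Now a smooth nonnegative function cannot fall much over a short distance. If the slack was large at the old prediction, then it is still large at the new one or the model moved far, and in both cases the gain is large.

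Several ingredients come from earlier work. The plan of bounding the dual increase by the duality gap, and the formula for the gap as an average of slacks, are due to \citet{SZ13}. The primal reading of the exact update appears in \citet{DBL14}. \citet{FL26} record that the updated slack vanishes, although they prove the rate with the trial update. Closest in spirit are the analyses of Prox-Finito~\citep{Defazio15} and MISO-Prox~\citep{LMH15}, which follow the minimum of a lower model of the objective. We claim no novelty for that viewpoint, and the one-machine case of Lemma~\ref{lem:1} may be regarded as implicit in it. Lemma~\ref{lem:2} is a form of the familiar self-bounding property of smooth nonnegative functions (see, e.g., \citealp{SST10}). Our contribution is to apply that property to the slack, which yields the whole theorem with its exact constants.

\subsection{Proof}
The proof has three parts: (1) computing the dual increase in one inner step; (2) comparing it with the duality gap; (3) deducing the rates. The two lemmas are proved in the appendix.

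Fix an inner step. Let $S$ be the set of the $K$ examples drawn, let $\alpha,\alpha^+$ be the dual vectors before and after the step, and put $w=w(\alpha)$ and $w^+=w(\alpha^+)$. Define the \emph{slack} of example $i$ as
\[
F_i(z)=\phi_i(z)+\phi_i^*(-\alpha_i)+\alpha_iz.
\]
It is $L$-smooth, and it is nonnegative by (\ref{eqn:fy}). Since $\frac1n\sum_i\alpha_ix_i=\lambda w$, completing the square gives
\begin{align}\label{eqn:id}
P(\hat w)-D(\alpha)=\frac1n\sum_{i=1}^nF_i(x_i\cdot\hat w)+\frac\lambda2\|\hat w-w\|^2\qquad\text{for every }\hat w\in\R^d.
\end{align}
The first lemma is the difference of this identity for $\alpha$ and for $\alpha^+$, both taken at $\hat w=w^+$.

\begin{lemma}\label{lem:1}
For orthogonal data,
\[
D(\alpha^+)-D(\alpha)=\frac1n\sum_{i\in S}F_i(x_i\cdot w^+)+\frac\lambda2\|w^+-w\|^2.
\]
\end{lemma}

The second lemma carries a slack from the new prediction back to the old one.

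\begin{lemma}\label{lem:2}
If $F:\R\to[0,\infty)$ is $L$-smooth, then for all $p,z\in\R$ and $N>0$,
\[
\frac{F(p)}N+\frac\lambda2(p-z)^2\geq\frac{F(z)}{c+N}.
\]
\end{lemma}

The vectors $x_i$, $i\in S$, are mutually orthogonal and have norm at most one. Bessel's inequality thus gives
\begin{align}\label{eqn:bessel}
\sum_{i\in S}(x_i\cdot h)^2\leq\|h\|^2\qquad\text{for every }h\in\R^d.
\end{align}
Combining Lemma~\ref{lem:1}, (\ref{eqn:bessel}) and Lemma~\ref{lem:2} with $N=n$, we get
\begin{align}\label{eqn:gain}
\begin{aligned}
D(\alpha^+)-D(\alpha)&\geq\sum_{i\in S}\Big[\frac{F_i(x_i\cdot w^+)}n+\frac\lambda2(x_i\cdot w^+-x_i\cdot w)^2\Big]\\
&\geq\frac1{c+n}\sum_{i\in S}F_i(x_i\cdot w).
\end{aligned}
\end{align}
Given the past, each example lies in $S$ with probability $K/n$. By (\ref{eqn:id}) at $\hat w=w$, the conditional expectation of (\ref{eqn:gain}) is
\begin{align}\label{eqn:key}
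\E_S[D(\alpha^+)]-D(\alpha)\geq\frac K{c+n}\big[P(w)-D(\alpha)\big].
\end{align}
Since $P(w)\geq D(\alpha^*)$, each of the $mT$ inner steps multiplies the expected dual error by at most $1-K/(c+n)$. This is (\ref{eqn:rate}). Since $D(\alpha^+)\leq D(\alpha^*)$, inequality (\ref{eqn:key}) also bounds the gap by $(c+n)/K$ times the dual error. Applied at $\alpha=\alpha^T$, this gives (\ref{eqn:gap}), and Theorem~\ref{thm:1} is proved.

For the improvement (\ref{eqn:gap2}), average (\ref{eqn:bessel}) over $S$ to obtain $\frac Kn\sum_{i=1}^n(x_i\cdot h)^2\leq\|h\|^2$. Then (\ref{eqn:id}) at $\hat w=w^*$ and Lemma~\ref{lem:2} with $N=K$ give
\begin{align}\label{eqn:cert}
\begin{aligned}
P(w^*)-D(\alpha)&\geq\frac Kn\sum_{i=1}^n\Big[\frac{F_i(x_i\cdot w^*)}K+\frac\lambda2(x_i\cdot w^*-x_i\cdot w)^2\Big]\\
&\geq\frac K{c+K}\big[P(w)-D(\alpha)\big].
\end{aligned}
\end{align}
The left side is the dual error, so (\ref{eqn:gap2}) follows from (\ref{eqn:rate}).\qed

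\section{Analysis of DisDCA for General Regularizers}\label{sec:4}
\citet{YZJL13} word their theorem for any $\lambda$-strongly convex $g$. They prove it for the quadratic one and assert that a small change to the algorithm covers the rest. We first extend our proof under an additional condition, and then show that some such condition is necessary.

For general $g$, put $v(\alpha)=\frac1n\sum_i\alpha_ix_i$ and $w(\alpha)=\nabla g^*(v(\alpha))$. Following proximal SDCA~\citep{SZ12}, machine $k$ keeps a vector $v_k$, which is set to $v(\alpha)$ at the start of each outer iteration. It adds $\frac1n\Delta\alpha_ix_i$ to $v_k$ after each of its updates, and uses $u_k=\nabla g^*(v_k)$ in (\ref{eqn:step}). For $g=\frac\lambda2\|\cdot\|^2$ this is Algorithm~\ref{alg:1}.

\begin{thm}\label{thm:3}
Let the data be orthogonal with $\|x_i\|\leq1$, and let $g$ be $\lambda$-strongly convex. Then (\ref{eqn:rate}), (\ref{eqn:gap}) and (\ref{eqn:gap2}) hold in each of the following cases:
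\begin{enumerate}
\item[(a)] $m=1$;
\item[(b)] $\R^d$ is an orthogonal sum of subspaces $V_1,\ldots,V_K$, the data of machine $k$ lie in $V_k$, and $g(w_1+\cdots+w_K)=\sum_kg_k(w_k)$ for some functions $g_k$ and all $w_k\in V_k$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark:} Case (b) includes the quadratic regularizer, and the elastic net when the machines have disjoint features. The proof, given in the appendix, applies Section~\ref{sec:3} to a quadratic lower bound on $g$.

For arbitrary $g$ and $m$ the bound (\ref{eqn:rate}) is false, whatever local update is used, because the regularizer can couple machines whose data are orthogonal. Take $n=K=2$, $x_1=(1,0)$, $x_2=(0,1)$, a label $\sigma\in\{-1,1\}$, and
\[
\phi_1(z)=\tfrac12(z-\sigma)^2,\qquad\phi_2(z)=\tfrac12z^2,\qquad g(w)=\tfrac16(w_1^2-w_1w_2+w_2^2).
\]
Here $L=1$, $\lambda=1/6$, $c=6$ and $g^*(v)=2(v_1^2+v_1v_2+v_2^2)$. Hence
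\begin{align*}
D(\alpha)&=\frac\sigma2\alpha_1-\frac14(3\alpha_1^2+2\alpha_1\alpha_2+3\alpha_2^2)\\
&=\frac3{32}-\frac1{12}(3\alpha_1+\alpha_2-\sigma)^2-\frac23\Big(\alpha_2+\frac\sigma8\Big)^2,
\end{align*}
and $\epsilon_0=D(\alpha^*)=3/32$. Before the first communication, machine 2 knows nothing about $\sigma$. For $T=1$, the distribution of its output $\alpha_2$ is therefore the same for both labels. The average of $(\alpha_2+\sigma/8)^2$ over the two labels is at least $1/64$, so for one of them
\[
\E[D(\alpha^*)-D(\alpha^1)]\geq\frac1{96}=\frac{\epsilon_0}9.
\]
The bound (\ref{eqn:rate}) would give $(3/4)^m\epsilon_0$, which is smaller for every $m\geq8$.

\section{Conclusions and Open Problems}
We have derived the rate of the practical DisDCA for orthogonal data from an exact formula for the dual increase and one inequality for smooth nonnegative functions. The argument recovers both bounds of \citet{YZJL13} and sharpens the second. It extends to regularizers that split along with the data, while the statement for arbitrary regularizers fails.

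The argument leaves two questions open. First, Lemma~\ref{lem:1} uses that (\ref{eqn:step}) is solved exactly, as the theorem assumes. The older proof also covers the algorithm that performs the trial update itself, and it would be useful to have an equally direct treatment of inexact updates. Second, (\ref{eqn:gain}) holds for every choice of one example per machine, and randomness enters only in (\ref{eqn:key}). Can it be used to analyze sampling without replacement?

\begin{thebibliography}{13}

\bibitem[Defazio(2015)]{Defazio15}
A.~Defazio. New optimisation methods for machine learning. PhD thesis, arXiv:1510.02533, 2015.

\bibitem[Defazio et~al.(2014)]{DBL14}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.

\bibitem[D\"unner et~al.(2016)]{Dunner16}
C.~D\"unner, S.~Forte, M.~Tak\'a\v{c}, and M.~Jaggi. Primal-dual rates and certificates. In \emph{ICML}, 2016.

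\bibitem[Fareed and Lodhi(2026)]{FL26}
K.~Fareed and A.~Lodhi. Variance reduction note 8: The convergence of SDCA. arXiv:2612.09836, 2026.

\bibitem[Jaggi et~al.(2014)]{Jaggi14}
M.~Jaggi, V.~Smith, M.~Tak\'a\v{c}, J.~Terhorst, S.~Krishnan, T.~Hofmann, and M.~I. Jordan. Communication-efficient distributed dual coordinate ascent. In \emph{NIPS}, 2014.

\bibitem[Lin et~al.(2015)]{LMH15}
H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NIPS}, 2015.

\bibitem[Ma et~al.(2015)]{Ma15}
C.~Ma, V.~Smith, M.~Jaggi, M.~I. Jordan, P.~Richt\'arik, and M.~Tak\'a\v{c}. Adding vs.\ averaging in distributed primal-dual optimization. In \emph{ICML}, 2015.

\bibitem[Rockafellar(1970)]{Rock70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shalev-Shwartz and Zhang(2012)]{SZ12}
S.~Shalev-Shwartz and T.~Zhang. Proximal stochastic dual coordinate ascent. arXiv:1211.2717, 2012.

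\bibitem[Shalev-Shwartz and Zhang(2013)]{SZ13}
S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\bibitem[Srebro et~al.(2010)]{SST10}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

\bibitem[Yang(2013)]{Yang13}
T.~Yang. Trading computation for communication: Distributed stochastic dual coordinate ascent. In \emph{NIPS}, 2013.

\bibitem[Yang et~al.(2013)]{YZJL13}
T.~Yang, S.~Zhu, R.~Jin, and Y.~Lin. Analysis of distributed stochastic dual coordinate ascent. arXiv:1312.1031, 2013.

\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:1}}
Write $F_i^+$ for the slacks of $\alpha^+$, and let $i\in S$ be on machine $k$. The optimality condition of (\ref{eqn:step}) is $x_i\cdot u_k^+\in\partial\phi_i^*(-\alpha_i^+)$. The vector $w^+-u_k^+$ is a sum of updates made on other machines, so it is orthogonal to $x_i$. Thus $F_i^+(x_i\cdot w^+)=0$ by (\ref{eqn:fy}). For $i\notin S$ we have $F_i^+=F_i$. The identity (\ref{eqn:id}) for $\alpha^+$ at $\hat w=w^+$ therefore reads
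\[
P(w^+)-D(\alpha^+)=\frac1n\sum_{i\notin S}F_i(x_i\cdot w^+).
\]
Subtract this from (\ref{eqn:id}) for $\alpha$ at the same point.\qed

\subsection*{Proof of Lemma~\ref{lem:2}}
Put $h=z-p$ and $\theta=c/N$. Apply Taylor's inequality $F(p+r)\leq F(p)+F'(p)r+\frac L2r^2$ with $r=h$ and with $r=-h/\theta$. Since $F\geq0$ and the linear terms cancel,
\[
F(z)\leq F(p+h)+\theta F(p-h/\theta)\leq(1+\theta)\Big[F(p)+\frac L{2\theta}h^2\Big].
\]
Now divide by $c+N=N(1+\theta)$ and use $L/\theta=\lambda N$.\qed

\subsection*{Proof of Theorem~\ref{thm:3}}
Fix an inner step and let $v=v(\alpha)$ and $w=w(\alpha)$. For every $i$ on machine $k$ we have $x_i\cdot u_k=x_i\cdot w$. In case (a) this is because $v_k=v$. In case (b), $g^*$ splits in the same way as $g$, so the $V_k$-component of $\nabla g^*$ depends only on the $V_k$-component of its argument, and these components of $v_k$ and $v$ agree.

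Since $v\in\partial g(w)$, strong convexity gives
\[
\tilde g(\hat w):=g(w)+v\cdot(\hat w-w)+\frac\lambda2\|\hat w-w\|^2\leq g(\hat w).
\]
Let $\tilde P$, $\tilde D$ and $\tilde w(\cdot)$ be defined with $\tilde g$ in place of $g$. Then
\[
\tilde P\leq P,\qquad\tilde D\leq D,\qquad\tilde P(w)=P(w),\qquad\tilde D(\alpha)=D(\alpha),
\]
and $\tilde w(\beta)=w+(v(\beta)-v)/\lambda$ for every dual vector $\beta$. As $\tilde g$ is a quadratic with Hessian $\lambda I$,
\[
\tilde g(\hat w)+\tilde g^*(v(\beta))-v(\beta)\cdot\hat w=\frac\lambda2\|\hat w-\tilde w(\beta)\|^2,
\]
so (\ref{eqn:id}) holds for the new problem, both for $\alpha$ and for $\alpha^+$. By the first paragraph and orthogonality, the optimality condition of (\ref{eqn:step}) for $i\in S$ is
\[
x_i\cdot\tilde w(\alpha^+)=x_i\cdot u_k+\frac{\Delta\alpha_i\|x_i\|^2}{\lambda n}\in\partial\phi_i^*(-\alpha_i^+).
\]
These are the two facts used to prove Lemma~\ref{lem:1}. Hence (\ref{eqn:key}) holds for $\tilde P,\tilde D$. So does (\ref{eqn:cert}), with $w^*$ still the minimizer of $P$, because its derivation did not use the optimality of $w^*$. The four relations above transfer both inequalities to $P,D$, and the rates follow from them as in Section~\ref{sec:3}.\qed

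\end{document}
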